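# Stability of multiobjective robust (relative) regret: A short symmetric proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multiobjective problem with compact decision and uncertainty sets and continuous objectives, assumed positive in the case of relative regret. Groetzner and Werner (2022) showed that the robust (relative) regret converges uniformly under inner and outer polytopal approximation of the uncertainty set. They also showed that the non-dominated sets converge in the Hausdorff distance if every weakly non-dominated point of the limit problem is non-dominated. We give a short, self-contained proof, valid for every Hausdorff convergent sequence of compact uncertainty sets. The main idea is to compare two perturbed problems with each other, so that the two halves of the Hausdorff distance become the same statement. The proof also yields upper semi-continuity of the efficient solutions under the same regularity condition, and a uniform Lipschitz bound if the objectives are locally Lipschitz.

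**Keywords:** Multiobjective optimization, Robust regret, Non-dominated set, Hausdorff distance, Polytopal approximation

## 1. Introduction

### 1.1. Motivation

Robust regret measures a decision against the best choice in hindsight, cf. Kouvelis and Yu (1997). Groetzner and Werner (2022) extended this criterion to several objectives, using the ideal point of each scenario as the benchmark. For objectives linear in the uncertain parameter, they reduce a polytopal uncertainty set to its vertices; see Becker, Halffmann, and Schöbel (2026) for recent single-objective reductions of this kind. General convex uncertainty sets are then approximated by polytopes.

The central result justifying this approximation is their Theorem 3.12. Its hardest part is their Theorem 3.4 on the convergence of non-dominated sets, and their Theorem 3.14 adds a Lipschitz estimate. The proofs use a continuity theorem of Bank, Guddat, Klatte, Kummer, and Tammer (1983), Dini's theorem, three stability theorems of Tanino (1990), and separate Lipschitz computations for absolute and relative regret.

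We prove all three theorems using only elementary facts about compact sets. There are two steps:

- Both kinds of regret are a single maximum of an explicit continuous function. One inequality then gives continuity, uniform convergence and the Lipschitz bound.
- We let two sequences of problems approach the same limit and compare them with each other. By symmetry, only one half of the Hausdorff distance has to be estimated, and one subsequence argument does this.

The ingredients of both steps are classical. Our contribution is the shorter argument, in particular the symmetric formulation in the second step. Section 3 gives the credits and a comparison.

### 1.2. Problem formulation

Let $X\subset\mathbb R^n$ and $W\subset\mathbb R^{n'}$ be non-empty and compact, and let $f:X\times W\to\mathbb R^m$ be continuous. An *uncertainty set* is a non-empty compact subset of $W$. With $f_i^*(u):=\min_{y\in X}f_i(y,u)$, the *robust regret* and the *robust relative regret* over an uncertainty set $V$ have the components

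$$
R_i(x,V):=\max_{u\in V}\big(f_i(x,u)-f_i^*(u)\big),\qquad
S_i(x,V):=\max_{u\in V}\frac{f_i(x,u)-f_i^*(u)}{f_i^*(u)}.
$$

Whenever $S$ is considered, we assume $f^*>0$ on $W$, which is equivalent to $f>0$ on $X\times W$.

Inequalities between vectors, both $\le$ and $<$, are componentwise, and $\|\cdot\|$ is the Euclidean norm. For non-empty bounded sets $P$ and $Q$, not necessarily closed, we write

$$
d_H(P,Q):=\max\Big\{\sup_{p\in P}\operatorname{dist}(p,Q),\ \sup_{q\in Q}\operatorname{dist}(q,P)\Big\}.
$$

Given $F:X\to\mathbb R^m$, a point $x\in X$ is *efficient* if no $y\in X$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is *weakly efficient* if no $y\in X$ satisfies $F(y)<F(x)$. We denote the set of efficient points by $X^E_F$, and the images of the efficient and weakly efficient points by $Y^N_F$ and $Y^{wN}_F$. We call $F$ *regular* if $Y^N_F=Y^{wN}_F$. Since both notions of efficiency depend only on the value $F(x)$, regularity means

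$$
x\in X\setminus X^E_F\quad\Longrightarrow\quad F(w)<F(x)\ \text{ for some } w\in X. \tag{1}
$$

**Remark 1.1.** The set $W$ only makes the domain of $f$ explicit. Groetzner and Werner (2022) evaluate the regret on $U$ and on compact sets $U_k$ with $d_H(U_k,U)\to0$, so their standing assumptions on $f$ are understood on all these sets. One may then take $W=U\cup\bigcup_kU_k$. This set is compact: a sequence in it either has infinitely many terms in one of the sets $U,U_1,U_2,\dots$, or its distance to $U$ tends to zero.

Section 2 contains the theorem and its complete proof. Section 3 discusses earlier work, Section 4 shows that regularity cannot be dropped, and Section 5 concludes.

## 2. Problem properties

### 2.1. Approximation with respect to $U$

In the following, $G$ stands for either $R$ or $S$.

**Theorem 2.1 (Stability of robust regret).** *In the setting of Section 1.2, let $U,U_1,U_2,\dots$ be uncertainty sets with $d_H(U_k,U)\to0$.*

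1. *The functions $G(\cdot,U_k)$ converge to $G(\cdot,U)$ uniformly on $X$.*
2. *If $G(\cdot,U)$ is regular, then*
$$
d_H\big(Y^N_{G(\cdot,U_k)},\,Y^N_{G(\cdot,U)}\big)\to0 .
$$
3. *If $G(\cdot,U)$ is regular, then $V\mapsto X^E_{G(\cdot,V)}$ is upper semi-continuous at $U$. That is, every open set containing $X^E_{G(\cdot,U)}$ also contains $X^E_{G(\cdot,V)}$ whenever $d_H(V,U)$ is sufficiently small.*
4. *If $f$ is locally Lipschitz on $X\times W$, there is a constant $K>0$ such that, for all $x\in X$ and all uncertainty sets $V,V'$,*
$$
\|G(x,V)-G(x,V')\|_1\le K\,d_H(V,V').
$$

Parts 2 and 3 are Theorem 3.4 of Groetzner and Werner (2022), and part 4 is their Theorem 3.14. Part 1 is their Corollary 3.3 without the assumption that the sets are nested. Before the proof, we record their Theorem 3.12 as a consequence.

**Corollary 2.2 (Inner and outer polytopal approximations).** *Let $U$ be a convex uncertainty set, and let $U^i_k,U^o_k\subseteq W$ be polytopes with*

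$$
U_1^i\subseteq U_2^i\subseteq\dots\subseteq U\subseteq\dots\subseteq U_2^o\subseteq U_1^o,
\qquad d_H(U_k^i,U)\to0,\quad d_H(U_k^o,U)\to0 .
$$

*Then, for all $k$ and all $x\in X$,*

$$
G(x,U^i_k)\le G(x,U^i_{k+1})\le G(x,U)\le G(x,U^o_{k+1})\le G(x,U^o_k),
$$

*and both $G(\cdot,U^i_k)$ and $G(\cdot,U^o_k)$ converge uniformly to $G(\cdot,U)$. If $G(\cdot,U)$ is regular, both $Y^N_{G(\cdot,U^i_k)}$ and $Y^N_{G(\cdot,U^o_k)}$ converge to $Y^N_{G(\cdot,U)}$ with respect to $d_H$.*

**Proof.** Enlarging a set cannot decrease a maximum over it, which gives the inequalities. The rest is Theorem 2.1, parts 1 and 2, applied to each sequence. □

### 2.2. Continuity of $R$ and $S$

We first eliminate the optimal value function $f^*$. On $X\times X\times W$, put

$$
h_i(x,y,u):=
\begin{cases}
f_i(x,u)-f_i(y,u) & \text{if } G=R,\\[2pt]
f_i(x,u)/f_i(y,u)-1 & \text{if } G=S.
\end{cases}
$$

In both cases, $h_i(x,\cdot,u)$ is largest where $f_i(\cdot,u)$ is smallest. Hence

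$$
G_i(x,V)=\max_{(y,u)\in X\times V}h_i(x,y,u). \tag{2}
$$

For $t\ge0$, let $\omega(t)$ be the supremum of $|h_i(x,y,u)-h_i(x',y,u')|$ over all $i$ and all arguments with $\|x-x'\|+\|u-u'\|\le t$. As $h$ is continuous on a compact set, $\omega(t)\to0$ for $t\to0$.

**Lemma 2.3 (Modulus of continuity).** *For all $i$, all $x,x'\in X$ and all uncertainty sets $V,V'$,*

$$
|G_i(x,V)-G_i(x',V')|\le\omega\big(\|x-x'\|+d_H(V,V')\big). \tag{3}
$$

**Proof.** Let $(y,u)$ attain the maximum in (2), and choose $u'\in V'$ with $\|u-u'\|\le d_H(V,V')$. Then

$$
G_i(x,V)-G_i(x',V')\le h_i(x,y,u)-h_i(x',y,u')\le\omega\big(\|x-x'\|+d_H(V,V')\big).
$$

Now exchange $(x,V)$ and $(x',V')$. □

### 2.3. Convergence of the non-dominated sets

The next lemma is the core of the proof. We need it only when one of its two sequences is constant, but allowing both to vary halves the work.

**Lemma 2.4 (Symmetric comparison).** *Let $F,A_k,B_k:X\to\mathbb R^m$ be continuous, let $F$ be regular, and let $A_k\to F$ and $B_k\to F$ uniformly. Then:*

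(a) *if $x_k\in X^E_{A_k}$ for all $k$, every cluster point of $(x_k)$ belongs to $X^E_F$;*

(b) *$d_H(Y^N_{A_k},Y^N_{B_k})\to0$.*

**Proof.** By uniform convergence and continuity of $F$, whenever $z_k\to z$ in $X$, both $A_k(z_k)$ and $B_k(z_k)$ tend to $F(z)$. The same holds along subsequences.

(a) Let $x_k\to x$ along a subsequence. If $x\notin X^E_F$, then (1) gives $w$ with $F(w)<F(x)$. Thus $A_k(w)<A_k(x_k)$ for large $k$ in the subsequence, contradicting the efficiency of $x_k$.

(b) For any $z\in X$, minimize the sum of the components of $B_k$ over the non-empty compact set $\{y\in X\mid B_k(y)\le B_k(z)\}$. A minimizer is efficient for $B_k$, since a point dominating it would lie in the same set and have a smaller sum. In particular, $Y^N_{B_k}$ is non-empty, and so is $Y^N_{A_k}$.

Suppose that (b) fails. After passing to a subsequence and, if necessary, exchanging $A$ and $B$, there are $\varepsilon>0$ and $x_k\in X^E_{A_k}$ with $\operatorname{dist}(A_k(x_k),Y^N_{B_k})\ge\varepsilon$. The minimization above with $z=x_k$ gives $y_k\in X^E_{B_k}$, and so

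$$
B_k(y_k)\le B_k(x_k),\qquad \|A_k(x_k)-B_k(y_k)\|\ge\varepsilon .
$$

Let $(x,y)$ be a cluster point of $(x_k,y_k)$ in $X\times X$. Then $F(y)\le F(x)$ and $\|F(x)-F(y)\|\ge\varepsilon$. Hence $x\notin X^E_F$, contradicting (a). □

**Proof of Theorem 2.1.** Inequality (3) with $V=V'$ shows that each $G(\cdot,V)$ is continuous. With $x=x'$, it gives part 1.

Part 2 is Lemma 2.4(b) with $A_k=G(\cdot,U_k)$ and $B_k=F=G(\cdot,U)$.

If part 3 failed for an open set $O\supseteq X^E_{G(\cdot,U)}$, there would be uncertainty sets $V_k$ with $d_H(V_k,U)\to0$ and points $x_k\in X^E_{G(\cdot,V_k)}\setminus O$. These points have a cluster point in the compact set $X\setminus O$. This contradicts Lemma 2.4(a), which applies to $A_k=G(\cdot,V_k)$ by part 1.

For part 4, each $h_i$ is locally Lipschitz, being formed from locally Lipschitz functions by subtraction and by division with a positive denominator. On a compact domain it is therefore Lipschitz.¹ So $\omega(t)\le Lt$ for some $L>0$, and (3) with $x=x'$ gives the claim with $K=mL$. □

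¹ Otherwise the difference quotients of $h_i$ at some pairs $(p_k,q_k)$ tend to infinity. As $h_i$ is bounded, $p_k-q_k\to0$, so $h_i$ is not Lipschitz near a cluster point of $(p_k)$.

## 3. Connection to existing approaches

### 3.1. Connection to Groetzner and Werner (2022)

The results proved above are due to Groetzner and Werner, apart from the removal of nestedness in Theorem 2.1, part 1. Lemma 2.3 replaces their use of Bank et al. (1983) and of Dini's theorem. It also makes their separate Lipschitz estimates for $f^*$ and for the quotient unnecessary. Lemma 2.4 replaces their use of Tanino (1990, Theorems 3.1–3.3).

Writing regret as a joint maximum over a scenario and a competing decision, as in (2), is standard. See Inuiguchi and Sakawa (1995), and also the constraint formulation in Section 2.1 of Groetzner and Werner (2022). The proof of Lemma 2.3 is the usual comparison of two maxima.

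### 3.2. Connection to Tanino and Sawaragi (1980); Tanino (1990)

The closest work to Lemma 2.4 is the stability theory of Tanino and Sawaragi (1980), developed in Sawaragi, Nakayama, and Tanino (1985), Sterna-Karwat (1986) and Tanino (1990). Related convergence results appear in Lucchetti and Miglierina (2004) and Bonnel and Collonge (2014).

Two ideas in our proof come from this tradition. The first is that strict dominance survives small perturbations, which is part (a). The second is external stability: below every attainable point lies a non-dominated one. We obtain it by the familiar auxiliary problem of Benson (1978).

The shortest earlier route known to us uses these ideas in three steps:

1. Show that limits of perturbed non-dominated points are non-dominated.
2. Fix a non-dominated point of the limit problem and construct perturbed non-dominated points converging to it.
3. Use compactness to turn each of these two pointwise statements into a bound on one half of $d_H$.

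Even if the third step is merged into the others, the two halves need separate arguments. In Lemma 2.4, the fixed point of the second step is replaced by a moving efficient point of a second perturbed problem. This costs nothing, since (a) makes its limit efficient. The argument then bounds one half of $d_H$ directly, and the other half is the same statement with $A$ and $B$ exchanged. We have not found this formulation in the literature, although so elementary a device may have been noticed before.

### 3.3. Connection to Bednarczuk (2002); Han (2026)

Bednarczuk (2002) obtains upper Hölder estimates for minimal points under growth conditions, which are not assumed here. Han (2026) shows that the weakly minimal points of cone sequentially compact sets depend 1-Lipschitz continuously on the set with respect to the *cone* Hausdorff distance. That distance compares sets only after the ordering cone has been added to them. It does not control $d_H$, as the next example shows.

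## 4. An illustrative example

Let $X=\{0,1\}$, $W=[-1,2]$ and

$$
f(x,u)=\big(3+(1-x)u,\ 1+x\big).
$$

For $V_t=[-1,t]$ with $0\le t\le2$, we find

$$
R(0,V_t)=(t,0),\qquad R(1,V_t)=(1,1).
$$

Thus $R(\cdot,V_t)$ is regular exactly when $t\neq1$. Take $U=V_1$ and the outer polytopal approximations $U_k=V_{1+1/k}$. Then

$$
Y^N_{R(\cdot,U)}=\{(1,0)\},\qquad Y^N_{R(\cdot,U_k)}=\{(1+1/k,\,0),\ (1,1)\}.
$$

These sets have Hausdorff distance $1$ for every $k$, although their distance after adding $\mathbb R^2_{\ge}$ is $1/k$. Moreover, $x=1$ is efficient for every $U_k$ but not for $U$. So regularity cannot be dropped from parts 2 and 3 of Theorem 2.1, even for two decisions and affine uncertainty.

## 5. Conclusion and outlook

Theorems 3.4, 3.12 and 3.14 of Groetzner and Werner (2022) follow, under their original assumptions, from one inequality for maxima and one symmetric compactness argument. The proof uses the regret only through (2). With $h_i(x,y,u)=f_i(x,u)$, it therefore applies unchanged to the pointwise robust counterpart.

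Like the original theorem, Lemma 2.4 gives no rate of convergence for the non-dominated sets. It would be useful to have conditions on $f$, easy to check in applications, under which the Lipschitz bound for the regret carries over to these sets.

## References

Bank, B., Guddat, J., Klatte, D., Kummer, B., & Tammer, K. (1983). *Non-linear parametric optimization*. Basel: Birkhäuser.

Becker, Y., Halffmann, P., & Schöbel, A. (2026). Exact transformation of uncertainty sets for minmax regret robust optimization. arXiv:2612.05257.

Bednarczuk, E. M. (2002). Upper Hölder continuity of minimal points. *Journal of Convex Analysis, 9*(2), 327–338.

Benson, H. P. (1978). Existence of efficient solutions for vector maximization problems. *Journal of Optimization Theory and Applications, 26*(4), 569–580.

Bonnel, H., & Collonge, J. (2014). Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem. *Journal of Optimization Theory and Applications, 162*(2), 405–427.

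Groetzner, P., & Werner, R. (2022). Multiobjective optimization under uncertainty: A multiobjective robust (relative) regret approach. *European Journal of Operational Research, 296*, 101–115.

Han, Y. (2026). Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957.

Inuiguchi, M., & Sakawa, M. (1995). Minimax regret solution to linear programming problems with an interval objective function. *European Journal of Operational Research, 86*(3), 526–536.

Kouvelis, P., & Yu, G. (1997). *Robust discrete optimization and its applications*. Dordrecht: Kluwer.

Lucchetti, R. E., & Miglierina, E. (2004). Stability for convex vector optimization problems. *Optimization, 53*(5–6), 517–528.

Sawaragi, Y., Nakayama, H., & Tanino, T. (1985). *Theory of multiobjective optimization*. Orlando: Academic Press.

Sterna-Karwat, A. (1986). Semicontinuity of multifunctions connected with optimization with respect to cones. *Journal of the Australian Mathematical Society, Series A, 40*, 183–193.

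Tanino, T. (1990). Stability and sensitivity analysis in multiobjective nonlinear programming. *Annals of Operations Research, 27*, 97–114.

Tanino, T., & Sawaragi, Y. (1980). Stability of nondominated solutions in multicriteria decision-making. *Journal of Optimization Theory and Applications, 30*(2), 229–253.
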